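# Discrete-time systems with a constant and a time-varying delay: a short proof of the switched LMI stability criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alves Lima, Della Rossa, Gouaisbaut, Jungers and Tarbouriech gave linear matrix inequalities (LMIs) whose feasibility implies asymptotic stability of a discrete-time linear system with two delays: one varying in $[d_m,d_M]$, with $d_m\ge1$, and one constant in the same interval. We give a short, self-contained proof of their theorem. It consists of one summation inequality, one identity valid for both modes of the switched model, and a sum over time. It needs neither Finsler's lemma, nor path-complete Lyapunov theory, nor a prior stability theorem for a single delay. The associated observer-controller design conditions, with one transpose corrected, follow by a change of coordinates.

## I. Introduction

Stability of a delay system is often certified by a Lyapunov-Krasovskii functional whose coefficients solve a set of LMIs; see [2] for background.

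In discrete time, a varying delay can also be regarded as a switching signal [3]. This gives access to switched Lyapunov functions [4] and to their generalization by path-complete graphs [5]. In [1], this viewpoint is applied to systems with both a constant and a time-varying delay, the mode recording which of the two is larger. The main result, [1, Theorem 1], is an LMI criterion that requires no dwell time.

The proof in [1] has several layers. It starts from the single-delay criterion of [6], which rests on the Wirtinger-based summation inequality [6], [7] and the reciprocally convex lemma [8]. That criterion is restated through Finsler's lemma and applied to one mode. Its derivation is then adapted to an enlarged functional for the other mode. A path-complete lemma, whose proof is sketched, joins the two. We know of no other proof of the theorem, although short proofs of the two underlying inequalities appear in [9] and [10].

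In this paper we prove the theorem directly from the quadratic forms of its LMIs. The simplifications are the following: i) both modes are described as partitions of the past into windows, so one computation covers them; ii) one lemma handles every window, whether or not the varying delay cuts it, and allows empty pieces; iii) the functionals are read from the LMIs as single sums, so no double sums occur; iv) stability follows by summing over time, so strict decrease on the whole history is never needed. The criterion and its functionals are those of [1], and the elementary tools are classical. Section III-C gives precise credits.

**Notation.** We write $(a,b,\dots)$ for a stacked column vector, $|\cdot|$ for the Euclidean norm, and $\mathrm{He}\{Y\}=Y+Y^\top$. For symmetric $M\succeq0$, $|z|_M=(z^\top Mz)^{1/2}=|M^{1/2}z|$ is a seminorm. Intervals are intervals of integers, and empty sums are zero. We set $\gamma(0)=\gamma(1)=1$ and $\gamma(\ell)=(\ell+1)/(\ell-1)$ for $\ell\ge2$, so that $\gamma\ge1$.

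## II. Theoretical preliminaries

### A. The delay system

Given integers $1\le d_m\le d_n\le d_M$, consider

$$x(k+1)=Ax(k)+A_nx(k-d_n)+A_dx(k-d(k)),\qquad k\ge0, \tag{1}$$

where $x(k)\in\mathbb R^n$ and $d:\mathbb N\to[d_m,d_M]$ is arbitrary. The history at time $k$ is $\bar x(k)=(x(k),\dots,x(k-d_M))$, and $\bar x(0)$ is the initial condition.

### B. A summation inequality on a cut interval

For a sequence of vectors $x_i\in\mathbb R^n$, define the increments and means

$$\eta_i=x_{i-1}-x_i,\qquad \mu(a,b)=\frac1{b-a+1}\sum_{i=a}^bx_i .$$

For $y,y',v\in\mathbb R^n$, put $\omega(y,y',v)=(y-y',\;y+y'-2v)$.

**Lemma 1.** *Let $Z\succeq0$ and $a\le b$. Cut $[a,b]$ into pieces $[a_s,b_s]$, $s=1,\dots,N$, of lengths $\ell_s=b_s-a_s\ge0$. Adjacent pieces share an endpoint, and the numbering is arbitrary. Let*

$$\zeta=(\omega_1,\dots,\omega_N),\qquad \omega_s=\omega\big(x_{a_s},x_{b_s},\mu(a_s,b_s)\big).$$

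*If $\Psi\succeq0$ has $2n\times2n$ diagonal blocks $\Psi_{ss}\preceq\mathrm{diag}(Z,3\gamma(\ell_s)Z)$, then*

$$|\zeta|_\Psi^2\le(b-a)\sum_{i=a+1}^b|\eta_i|_Z^2 .$$

*Proof.* Fix a piece and let sums run over $a_s<i\le b_s$. Write $\ell=\ell_s$, $\omega_s=(f,g)$ and $E_s=\sum|\eta_i|_Z^2$. We first show that

$$|f|_Z^2+3\gamma(\ell)|g|_Z^2\le\ell E_s. \tag{2}$$

For $\ell\le1$ we have $g=0$, and equality holds. For $\ell\ge2$, put $c_i=(a_s+b_s+1-2i)/(\ell+1)$. Then

$$\sum\eta_i=f,\qquad\sum c_i\eta_i=g,\qquad\sum c_i=0,\qquad\sum c_i^2=\frac{\ell}{3\gamma(\ell)}.$$

The second identity holds because, on both sides, the endpoints have coefficient $1-2/(\ell+1)$ and the interior points have coefficient $-2/(\ell+1)$. The last is $\sum_{t=1}^\ell(\ell+1-2t)^2=\ell(\ell^2-1)/3$. Expanding a square now gives (2):

$$0\le\frac1\ell\sum\big|\ell\eta_i-f-3\gamma(\ell)c_ig\big|_Z^2=\ell E_s-|f|_Z^2-3\gamma(\ell)|g|_Z^2 .$$

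Finally, by the triangle inequality for $|\cdot|_\Psi$, inequality (2) and Cauchy-Schwarz,

$$|\zeta|_\Psi\le\sum_s|\omega_s|_{\Psi_{ss}}\le\sum_s\sqrt{\ell_sE_s}\le\Big((b-a)\sum_sE_s\Big)^{1/2}.\qquad\blacksquare$$

## III. Switched representation and stability criterion

### A. Description of the modes and of the LMIs

This subsection contains only definitions. We specify the matrices of [1, Theorem 1] by their quadratic forms or by their action on vectors. The Appendix matches them with the block formulas of [1] and records how we read the misprinted block sizes there.

Let $\sigma(k)=1$ if $d(k)\le d_n$, and $\sigma(k)=2$ otherwise. The switched system of [1] is (1) with each time labelled by $\sigma(k)$, so it has the same solutions. Attach to mode $j$ the breakpoints

$$j=1:\ (\tau_0,\tau_1,\tau_2,\tau_3)=(0,d_m,d_n,d_M),\qquad j=2:\ (\tau_0,\tau_1,\tau_2)=(0,d_n,d_M).$$

In both modes $\tau_{3-j}=d_n$, and $d(k)\in[\tau_1,\tau_2]$ whenever $\sigma(k)=j$. For $r=1,\dots,4-j$, the $r$-th *window* is $I_r=\{i:\tau_{r-1}<i\le\tau_r\}$. Its length is $h_r=\tau_r-\tau_{r-1}\ge0$.

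Each mode has its own decision variables: a symmetric $P$ of order $(5-j)n$, symmetric $Q_r,Z_r$ of order $n$ for each window, and $X\in\mathbb R^{2n\times2n}$. We omit the index $j$ from these variables and from the windows. Terms written $[\,\cdot\,]_1$ are present only in mode 1.

*The matrix $S_j$.* Define $T_{d_M+1}=0$ and $T_i=T_{i+1}+h_rZ_r$ for $i\in I_r$, so that $T_1=\sum_rh_r^2Z_r$. For $\bar x=(x_0,\dots,x_{d_M})$, the symmetric matrix $S_j$ is given by

$$\begin{aligned}
\bar x^\top S_j\bar x&=|w|_P^2+\sum_r\sum_{i\in I_r}\big(|x_i|_{Q_r}^2+|\eta_i|_{T_i}^2\big),\\
w&=\Big(x_0,\ \sum_{i\in I_1}x_i,\ \sum_{i\in I_2}x_i,\ \Big[\sum_{i\in I_3}x_i\Big]_1\Big).
\end{aligned}\tag{3}$$

*The matrix $\Phi(d,j)$.* For a vector $\xi=(y_+,y_0,y_1,y_*,y_2,v_1,v_2,v_3,[y_3,v_4]_1)$ with blocks in $\mathbb R^n$, put

$$\begin{aligned}
p(d)=\big(&y_0,\ \ (h_1+1)v_1-y_0,\\
&(d-\tau_1+1)v_2+(\tau_2-d+1)v_3-y_1-y_*,\ \ [(h_3+1)v_4-y_2]_1\big),\\
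q=\big(&y_+-y_0,\ \ y_0-y_1,\ \ y_1-y_2,\ \ [y_2-y_3]_1\big).
\end{aligned}$$

Attach to each window a vector and a matrix, the third pair occurring only in mode 1:

$$\begin{aligned}
\zeta_1&=\omega(y_0,y_1,v_1),&\Psi_1&=\mathrm{diag}(Z_1,3\gamma(h_1)Z_1),\\
\zeta_2&=\big(\omega(y_*,y_2,v_3),\,\omega(y_1,y_*,v_2)\big),&\Psi_2&=\begin{bmatrix}\mathrm{diag}(Z_2,3Z_2)&X\\X^\top&\mathrm{diag}(Z_2,3Z_2)\end{bmatrix},\\
\zeta_3&=\omega(y_2,y_3,v_4),&\Psi_3&=\mathrm{diag}(Z_3,3Z_3).
\end{aligned}$$

The symmetric matrix $\Phi(d,j)$, which is affine in $d$, is given by

$$\begin{aligned}
\xi^\top\Phi(d,j)\xi={}&2p(d)^\top Pq+|q|_P^2+\big[|y_3|_{Q_3}^2\big]_1\\
&+\sum_r\Big(|y_{r-1}|_{Q_r}^2-|y_r|_{Q_r}^2+h_r^2|y_+-y_0|_{Z_r}^2-|\zeta_r|_{\Psi_r}^2\Big).
\end{aligned}\tag{4}$$

*The dynamics.* Let $\xi'$ be $\xi$ without its first block. The following two matrices prepend the next state to their argument:

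$$\Gamma_j^\perp\xi'=(Ay_0+A_ny_{3-j}+A_dy_*,\ \xi'),\qquad
\mathcal L^\perp(l)\,\bar x=(Ax_0+A_nx_{d_n}+A_dx_l,\ \bar x).$$

### B. Stability analysis

The next statement is [1, Theorem 1]. There, $P,Q_r,Z_r,\Psi_2$ are assumed positive definite. Our proof uses only semidefiniteness.

**Theorem 1.** *Suppose that the decision variables of the two modes can be chosen so that, for each $j\in\{1,2\}$, we have $P,Q_r,Z_r,\Psi_2\succeq0$ and*

$$(\Gamma_j^\perp)^\top\Phi(d,j)\,\Gamma_j^\perp\prec0,\qquad d\in\{\tau_1,\tau_2\}, \tag{5}$$

$$\mathcal L^\perp(l)^\top\big(\mathrm{diag}(S_j,0_n)-\mathrm{diag}(0_n,S_{3-j})\big)\mathcal L^\perp(l)\prec0,\qquad l\in[\tau_1,\tau_2]. \tag{6}$$

*Then system (1) is asymptotically stable for every delay $d:\mathbb N\to[d_m,d_M]$.*

*Proof.* Choose $\delta>0$ such that the finitely many matrices in (5) and (6) are all $\preceq-\delta I$. Since $\Phi$ is affine in $d$, the bound for (5) holds for every $d\in[\tau_1,\tau_2]$. Along a solution, let $V_j(k)=\bar x(k)^\top S_j\bar x(k)$, which is nonnegative by (3).

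Fix $k$, and write $j=\sigma(k)$, $d=d(k)$ and $x_i=x(k-i)$ for $-1\le i\le d_M$. Take $\xi$ with

$$y_+=x_{-1},\qquad y_r=x_{\tau_r}\ \ (0\le r\le4-j),\qquad y_*=x_d,$$

$$v_1=\mu(0,\tau_1),\quad v_2=\mu(\tau_1,d),\quad v_3=\mu(d,\tau_2),\quad[v_4=\mu(\tau_2,\tau_3)]_1 .$$

Then $\xi=\Gamma_j^\perp\xi'$ by (1). Also $p(d)=w$, because $(b-a+1)\mu(a,b)-x_a=\sum_{a<i\le b}x_i$.

Passing from $k$ to $k+1$ replaces $x_i,\eta_i$ by $x_{i-1},\eta_{i-1}$ in (3). The window sums telescope, so $w$ becomes $w+q$. The $P$-, $Q$- and $T$-terms of (3) therefore change, respectively, by

$$2w^\top Pq+|q|_P^2,\qquad\sum_r\big(|y_{r-1}|_{Q_r}^2-|y_r|_{Q_r}^2\big),\qquad|\eta_0|_{T_1}^2-\sum_{i=1}^{d_M}|\eta_i|_{T_i-T_{i+1}}^2 .$$

Here $\eta_0=y_+-y_0$, $T_1=\sum_rh_r^2Z_r$, and $T_i-T_{i+1}=h_rZ_r$ on $I_r$. Subtracting these changes from (4) gives the identity

$$\xi^\top\Phi(d,j)\xi-\big(V_j(k+1)-V_j(k)\big)=\sum_r\Big(h_r\sum_{i\in I_r}|\eta_i|_{Z_r}^2-|\zeta_r|_{\Psi_r}^2\Big)+\big[|y_3|_{Q_3}^2\big]_1 . \tag{7}$$

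Apply Lemma 1 to each $[\tau_{r-1},\tau_r]$, cut at $d$ if $r=2$ and uncut otherwise. Its hypothesis on the diagonal blocks of $\Psi_r$ holds since $\gamma\ge1$. The right side of (7) is thus nonnegative, and (5) yields

$$V_j(k+1)-V_j(k)\le-\delta|\xi'|^2\le-\delta|x(k)|^2 .$$

Next, $\mathcal L^\perp(d)\bar x(k)=(x(k+1),\bar x(k))$, and the first $d_M+1$ blocks of this vector form $\bar x(k+1)$. So (6) with $l=d$ yields

$$V_j(k+1)-V_{3-j}(k)\le-\delta|\bar x(k)|^2\le-\delta|x(k)|^2 .$$

Set $\sigma(-1)=1$. The previous mode is either $j$ or $3-j$, so in both cases

$$V_{\sigma(k)}(k+1)-V_{\sigma(k-1)}(k)\le-\delta|x(k)|^2 .$$

Summing over $k$ gives

$$\sum_{k\ge0}|x(k)|^2\le\frac{V_1(0)}{\delta}\le\frac{\lambda_{\max}(S_1)}{\delta}\,|\bar x(0)|^2 .$$

Every term of the series obeys this bound, which is stability. The terms tend to zero, which is attractivity. $\blacksquare$

**Remark 1.** The proof includes the cases $d_n=d_m$ and $d_n=d_M$. It also remains valid if the term $[|y_3|_{Q_3}^2]_1$ is deleted from (4), which can only make (5) easier to satisfy. We kept that term to agree with [1].

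### C. Comparison with existing proofs

Inequality (2) is the Wirtinger-based summation inequality of [6], [7]. Its proof above is the degree-one case of the orthogonal-polynomial argument of [9]. The last display in the proof of Lemma 1 does the work of the reciprocally convex lemma [8]. It is a seminorm form of the scalar argument of Hien and Trinh [10, Lemma 4]. Indexing a Lyapunov function by the mode is standard [4], as is concluding from a decrease by $\delta|x(k)|^2$; see, for example, [9, Theorem 3].

Our contribution is the direct route from the LMIs to stability through (7). Even with the short proofs of [9] and [10] inserted, the route of [1] still needs the following steps, all of which are absent above.

- *A second derivation for mode 1.* The single-delay criterion does not cover the enlarged functional, so its computation must be repeated. Identity (7) treats both modes at once.
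- *Two forms of each functional.* In [1], double sums are used for (5) and the matrices $S_j$ for (6). Here the form (3) serves both conditions.
- *Separate cases at the extreme delays.* The reciprocal weights $h_2/(d-\tau_1)$ and $h_2/(\tau_2-d)$ are undefined at the ends of the interval. The seminorm form has no such weights.
- *Finsler's lemma and the path-complete lemma.* We only evaluate the LMIs along a solution and add.
- *Strict decrease on the whole history.* This is a hypothesis of [1, Lemma 3], but the bound by $\xi^\top\Phi\xi$ gives it only when $\xi\ne0$. For $d_M\ge9$ the history has more blocks than $\xi'$, so some nonzero histories have $\xi=0$ and call for a further argument.

## IV. Application to observer-controller design

The design problem of [1] concerns the plant $x_p(k+1)=A_px_p(k)+B_pu(k)$, of which only $x_p(k-d(k))$ is measured. The compensator is

$$\hat x_p(k+1)=A_p\hat x_p(k)+B_pu(k)+Le_y(k),\qquad u(k)=K\hat x_p(k)+Fe_y(k),$$

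where $e_y(k)=x_p(k-d(k))-\hat x_p(k-d_n)$. Take decision variables $U,\bar K,\bar F,\bar L$ of the same sizes as $A_p,K,F,L$. Put $J=\mathrm{diag}(U,U)$ and

$$\bar A=\begin{bmatrix}A_pU^\top+B_p\bar K&-B_p\bar K\\0&A_pU^\top\end{bmatrix},\quad
\bar A_n=\begin{bmatrix}-B_p\bar F&B_p\bar F\\\bar L&-\bar L\end{bmatrix},\quad
\bar A_d=\begin{bmatrix}B_p\bar F&0\\-\bar L&0\end{bmatrix}.$$

In the state $x=(x_p,x_p-\hat x_p)$ the closed loop is (1). Its matrices $A,A_n,A_d$ are given by the same formulas with $(I,K,F,L)$ in place of $(U,\bar K,\bar F,\bar L)$. Define

$$\begin{aligned}
\bar\Gamma_j\,\xi&=-J^\top y_++\bar Ay_0+\bar A_ny_{3-j}+\bar A_dy_*,\\
\bar{\mathcal L}(l)\,(x_{-1},\bar x)&=-J^\top x_{-1}+\bar Ax_0+\bar A_nx_{d_n}+\bar A_dx_l .
\end{aligned}$$

For a scalar $\varepsilon$, let $\mathcal I=[\,I\ \ \varepsilon I\ \ 0\ \cdots\ 0\,]$ have the required width. The next statement is [1, Corollary 1] with one correction. The first block of $\bar{\mathcal L}(l)$ is printed there as $-J$, whereas the change of variables produces $-J^\top$.

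**Corollary 1.** *Let $\varepsilon\in\mathbb R$. Suppose that, for each $j\in\{1,2\}$, we have $P,Q_r,Z_r,\Psi_2\succeq0$ and*

$$\Phi(d,j)+\mathrm{He}\{\mathcal I^\top\bar\Gamma_j\}\prec0,\qquad d\in\{\tau_1,\tau_2\}, \tag{8}$$

$$\mathrm{diag}(S_j,0_n)-\mathrm{diag}(0_n,S_{3-j})+\mathrm{He}\{\mathcal I^\top\bar{\mathcal L}(l)\}\prec0,\qquad l\in[\tau_1,\tau_2]. \tag{9}$$

*Then $U$ is invertible, and the gains $K=\bar KU^{-\top}$, $F=\bar FU^{-\top}$, $L=\bar LU^{-\top}$ make the closed loop asymptotically stable for every delay $d:\mathbb N\to[d_m,d_M]$.*

*Proof.* Since $S_j\succeq0$, the first diagonal block of (9) gives $J+J^\top\succ0$. Hence $J$ and $U$ are invertible. With the stated gains, $\bar A=AJ^\top$, $\bar A_n=A_nJ^\top$ and $\bar A_d=A_dJ^\top$. Thus $z=J^{-\top}x$ solves (1) with the matrices $J^{-\top}\bar A$, $J^{-\top}\bar A_n$, $J^{-\top}\bar A_d$.

For this system, $\Gamma_j^\perp$ and $\mathcal L^\perp(l)$ have full column rank and satisfy $\bar\Gamma_j\Gamma_j^\perp=0$ and $\bar{\mathcal L}(l)\mathcal L^\perp(l)=0$. Restricting (8) and (9) to their ranges gives (5) and (6). Theorem 1 gives asymptotic stability for $z$, and hence for $x$. $\blacksquare$

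## V. Conclusion

The stability criterion of [1] reduces to identity (7). The quadratic form tested by the LMIs exceeds the true increment of the functional by a sum of nonnegative terms, and one lemma bounds the term of every window. The remaining LMIs account for changes of mode, and a sum over time completes the proof.

## Appendix: Agreement with the block matrices of [1]

This appendix translates notation and is not used in the proof of Theorem 1.

| In [1] | Here |
|---|---|
| $d_{m_j},\ d_{M_j},\ d_{\Delta_j},\ d_{\Delta_M}$ | $\tau_1,\ \tau_2,\ h_2,\ h_3$ |
| $P_j,\ Q_{r_j},\ Z_{r_j},\ X_j$ | $P,\ Q_r,\ Z_r,\ X$ |
| $\mathscr Z_{1_j}(d_{m_j}),\ \Psi_{z_j},\ \mathscr Z_{3_1}$ | $\Psi_1,\ \Psi_2,\ \Psi_3$ |

Some block sizes are misprinted in [1, Appendix II], and we read them as the proof in [1] requires. The factor $j-2$ in a dimension means $2-j$, and blocks belonging to the third window are absent in mode 2. The identity in $\mathcal L^\perp$ has order $(d_M+1)n$. The zero block of $W_{a_1}$ has width $(d_{M_1}+1)n$, in agreement with the vector $w_1$ defined there.

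*The matrix $\Phi(d,j)$.* In [1] it is

$$\begin{aligned}
&W_{2_j}^\top PW_{2_j}-W_{1_j}^\top PW_{1_j}+\mathrm{He}\{W_j(d)^\top P(W_{2_j}-W_{1_j})\}\\
&+\mathrm{diag}\big(0,\ Q_1,\ Q_2-Q_1,\ 0,\ [Q_3]_1-Q_2,\ 0,\dots,0\big)\\
&+W_{3_j}^\top\Big(\sum_rh_r^2Z_r\Big)W_{3_j}-W_{s_j}^\top\Psi_1W_{s_j}-W_{\Psi_j}^\top\Psi_2W_{\Psi_j}-\big[W_z^\top\Psi_3W_z\big]_1 .
\end{aligned}$$

Read row by row, the auxiliary matrices act on $\xi$ as follows:

$$W_{1_j}\xi=p(0),\qquad W_{2_j}\xi=p(0)+q,\qquad W_j(d)\xi=\big(0,0,d(v_2-v_3),[0]_1\big)=p(d)-p(0),$$

$$W_{3_j}\xi=y_+-y_0,\qquad W_{s_j}\xi=\zeta_1,\qquad W_{\Psi_j}\xi=\zeta_2,\qquad W_z\xi=\zeta_3 .$$

The first line of the block formula therefore has quadratic form $2p(d)^\top Pq+|q|_P^2$. The second gives all the $Q$-terms of (4), and the third gives the remaining terms.

*The matrix $S_j$.* In [1] it is $W_{5_j}^\top PW_{5_j}+\mathcal P_j$, where $W_{5_j}\bar x=w$ and $\mathcal P_j$ is block tridiagonal. The sum over windows in (3) also has a block tridiagonal matrix. Its $(0,0)$ block is $T_1=\sum_rh_r^2Z_r$, and for $i\in I_r$ its blocks are

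$$\begin{aligned}
(i-1,i):&\quad-T_i=-h_r(\tau_r-i+1)Z_r-\sum_{s>r}h_s^2Z_s,\\
(i,i):&\quad Q_r+T_i+T_{i+1}=Q_r+h_r(2\tau_r-2i+1)Z_r+2\sum_{s>r}h_s^2Z_s .
\end{aligned}$$

The terms in $Q_1,Q_2,Z_1,Z_2$ are the entries of the matrix $\mathcal H_j$ of [1], and the terms in $Z_3$ are those of $\mathcal H_{a_j}$. The terms in $Q_3$ are the remaining diagonal blocks. Together they form $\mathcal P_j=\mathrm{diag}(\mathcal H_j,[Q_3,\dots,Q_3]_1)+[\mathcal H_{a_j}]_1$.

Finally, the two families of mode-change inequalities in [1, Theorem 1] are (6) for $j=1$ and $j=2$.
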